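# Invariant balls and the convergence of an inertial method for split generalized vector mixed equilibrium and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Aremu, Abass, Mebawondu and Oyewole for an inertial viscosity method with summable inertial terms in real Hilbert spaces. Without its inertial term, every sufficiently late step of the method is a contraction that maps a prescribed ball about the solution into itself. Convergence follows by estimating the distance to that ball. The printed theorem needs one correction: its bound $\gamma\lambda<(1+\eta)\mu$ on the viscosity parameter must be replaced by $\gamma\lambda<1+\eta\mu$, which the original argument uses. We also make explicit the conditions on the step size, the weights and the resolvents. Examples show that the printed bound is insufficient and that the conditions on the weights and resolvents cannot be omitted.

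**Keywords** Nonexpansive mappings · Vector equilibrium problem · Split problem · Inertial method · Invariant ball

**Mathematics Subject Classification** 47H09 · 47H10 · 47J25

## 1 Introduction

Vector equilibrium problems extend the equilibrium problem of Blum and Oettli [6] to bifunctions with values in an ordered space. Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $P$ be a closed convex cone in a real Hausdorff topological vector space $Y$, and fix $e\in P\setminus(-P)$. Any interior point of a cone $P\ne Y$ is such an element. Given $F:C\times C\to Y$, $\Phi:C\to Y$ and $\Psi:C\to H$, the generalized mixed vector equilibrium problem of Shan and Huang [19] asks for $x\in C$ with
$$F(x,y)+\Phi(y)-\Phi(x)+\langle\Psi x,y-x\rangle e\in P,\qquad\forall y\in C.\tag{1}$$

Split problems originate with Censor and Elfving [9], and a vector version was studied by Kazmi, Rizvi and Farid [12]. Consider two problems of type (1), with data $(C,P,e,F_1,\Phi_1,\Psi_1)$ in $H_1$ and $(Q,D,d,F_2,\Phi_2,\Psi_2)$ in $H_2$. Call their solution sets $\Omega_1$ and $\Omega_2$. For a bounded linear operator $A:H_1\to H_2$ and nonexpansive mappings $T_1,\dots,T_N:C\to C$, one seeks a point of
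$$\Gamma=\{x\in\Omega_1:\ Ax\in\Omega_2\}\cap\bigcap_{i=1}^N Fix(T_i).$$

For this purpose, Aremu, Abass, Mebawondu and Oyewole [3] combined the viscosity methods of Moudafi [15] and Marino and Xu [14] with the inertial term of Polyak [17]:
$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=K_r^{F_1}\big(I-\xi A^*(I-K_s^{F_2})A\big)w_n,\\ x_{n+1}=\alpha_n(u+\gamma f(x_n))+\beta_nx_n+[(1-\beta_n)I-\alpha_n(I+\eta B)]W_ny_n.\end{cases}\tag{2}$$
Here $f$ is a $\lambda$-contraction and $B$ is strongly positive with coefficient $\mu$. The resolvents $K_r^{F_1},K_s^{F_2}$ and the mapping $W_n$, which is built from the $T_i$ and weights $\lambda_{n,i}$, are defined in Section 2. Their main result [3, Theorem 3.1] asserts strong convergence to a point $p=P_\Gamma(u+\gamma f(p)-\eta Bp)$. The argument bounds the iterates, obtains $x_{n+1}-x_n\to0$ from Suzuki's lemma [21], shows that several residuals vanish, identifies the weak cluster points, and ends with a recursion for $\|x_n-p\|^2$.

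The shortest arguments we know for methods of this kind follow Maingé [13]; see also Saejung and Yotkaew [18]. They avoid Suzuki's lemma by treating separately the indices at which $\|x_n-p\|$ increases. Aoyama and Toyoda [2] argue in this way for Halpern's iteration with a strongly nonexpansive sequence of mappings. Viscosity and steepest descent terms can then be added by comparing two orbits [1, 2].

The closest recent work is that of Sulaver [20, Theorem 4.3], on a non-inertial method with countably many mappings. That proof uses descent estimates for the component mappings, a bound on the orbit, a recursion for squared distances and Maingé's two cases. Summable errors are handled afterwards with a second orbit [20, Proposition 4.6].

In this paper we study the iteration mappings instead of the orbit. Let $S_n$ be the $n$th step of (2) without inertia. Under the hypotheses of Theorem 3.1, we show that

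*every closed ball of positive radius centred at $p$ is mapped into itself by $S_n$ for all large $n$.*

Since $S_n$ is a contraction, the distance from $x_n$ to the ball then satisfies a linear inequality that gives convergence at once, inertia included. We need no preliminary bound on the orbit, no asymptotic regularity, no case distinction, no second orbit and no auxiliary lemma on real sequences. Estimates for $W_n$ are replaced by the identification of a fixed point set. No lemma of [3] is assumed.

The ingredients are classical. Inequality (14) below is the one used for Browder's implicit approximants [7], and the weak limit is identified by Opial's argument [16]. The idea of examining steps that move away from $p$ is Maingé's, and upward crossings of a level along an orbit also appear in [5, Lemma 3.1]. Our contribution is the invariance statement and the proof it yields, which we have not seen elsewhere.

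**Remark 1.1** Theorem 3.1 of [3] is not true exactly as printed. We make one correction and fix three conventions.

1. The printed bound is $\gamma\lambda<(1+\eta)\mu$, whereas the estimates [3, (16)–(17)] require $\gamma\lambda<1+\eta\mu$. We assume the latter, which follows from the printed bound when $\mu\le1$. Example 4.1 shows that the constant $1+\eta\mu$ cannot be increased.
2. The resolvents include $\Psi_1$ and $\Psi_2$, as in [3, Example 4.1]. The formula in [3, Lemma 2.12] omits them, and with that formula the theorem fails (Example 4.2). Remark 3.3 treats a forward step in $\Psi_j$.
3. The weights in [3] have summable variation and hence converge. We read the numbers $\lambda_i\in(0,1)$ of [3, Lemma 2.7] as their limits. Our condition (C4) is weaker than this, and it cannot be dropped (Example 4.2).
4. The second $\liminf$ in condition (C2) of [3] is read as $\limsup$. The step size is restricted only within the proof in [3], by $0<\xi<1/\|A\|^2$. We allow twice this range.

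## 2 Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. In a real Hilbert space,
$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2.\tag{3}$$
The fixed point set of a nonexpansive mapping of $H$ is closed and convex. The projection $P_E$ onto a nonempty closed convex set $E$ is nonexpansive, and
$$x=P_E(x+g)\iff x\in E\ \text{ and }\ \langle g,q-x\rangle\le0\quad\forall q\in E.\tag{4}$$

The next result is needed only to show that the resolvents exist.

**Lemma 2.1** (Fan [11]) *Let $C\subset H$ be nonempty, compact and convex, and let $C_y$, $y\in C$, be closed subsets of $C$. If $\operatorname{conv}\{y_1,\dots,y_k\}\subset\bigcup_jC_{y_j}$ for all $y_1,\dots,y_k\in C$, then $\bigcap_{y\in C}C_y\neq\emptyset$.*

A mapping $h:C\to Y$ is *lower $P$-continuous* if, for each $x_0\in C$ and each neighbourhood $O$ of $0$, we have $h(x)\in h(x_0)+O-P$ for all $x\in C$ near $x_0$. It is *properly $P$-quasi-convex* if, whenever $x\in\operatorname{conv}\{y_1,y_2\}$, we have $h(y_j)\in h(x)+P$ for some $j$. By induction, the same then holds for any finite number of points $y_j$.

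For the data of (1), a fixed $r>0$ and $z\in H$, put
$$F_z(x,y)=F(x,y)+\Phi(y)-\Phi(x)+\tfrac1r\langle y-x,x-z\rangle e.$$
Of the assumptions (A1)–(A7) in [3], the main theorem needs four, whose labels we keep. For all $x,y\in C$ and $z\in H$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\in-P$;
- (A5) $F_z(\cdot,y)$ is lower $P$-continuous;
- (A7) $F_z(x,\cdot)$ is properly $P$-quasi-convex.

The *resolvent* $K=K_r^F$ assigns to $z\in H$ the point $x\in C$ such that
$$F_z(x,y)+\langle\Psi x,y-x\rangle e\in P,\qquad\forall y\in C.\tag{5}$$
The following lemma is standard (compare [10, 19]). We include its proof.

**Lemma 2.2** *Assume (A1) and (A2), and let $\Psi$ be monotone and continuous.*

(i) *If $C$ is compact and (A5), (A7) hold, then (5) is solvable for every $z\in H$.*

(ii) *If (5) is solvable for every $z$, then its solution $Kz$ is unique and $Fix(K)$ is the solution set of (1). Moreover, for $z,z'\in H$ and $h=(I-K)z-(I-K)z'$,*
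$$\|Kz-Kz'\|^2+\|h\|^2\le\|z-z'\|^2,\qquad\|h\|^2\le\langle z-z',h\rangle.\tag{6}$$

*Proof* (i) Let $G(x,y)$ be the left side of (5), and let $C_y=\{x\in C:G(x,y)\in P\}$. The mapping $G(\cdot,y)$ is lower $P$-continuous, by (A5) and the continuity of $\Psi$. If $G(x_0,y)\notin P$, then some neighbourhood $G(x_0,y)+O$ misses $P$, and so does $G(x_0,y)+O-P$. Hence $C_y$ is closed.

Now let $x\in\operatorname{conv}\{y_1,\dots,y_k\}$. Since $G(x,\cdot)=F_{z-r\Psi x}(x,\cdot)$, (A7) and (A1) give $G(x,y_j)\in G(x,x)+P=P$ for some $j$. Lemma 2.1 therefore provides a solution.

(ii) Let $x,x'$ solve (5) for $z,z'$, and put $\sigma=\langle x-x',(z-x)-(z'-x')\rangle$. Testing each inclusion at the other point and adding, we get
$$[F(x,x')+F(x',x)]-\langle\Psi x-\Psi x',x-x'\rangle e+\tfrac{\sigma}{r}e\in P.$$
By (A2) and monotonicity, $\sigma e\in P$. As $-e\notin P$, it follows that $\sigma\ge0$. For $z=z'$ this gives $x=x'$. In general it says that $\langle Kz-Kz',h\rangle\ge0$, which gives (6) because $z-z'=(Kz-Kz')+h$. Finally, (5) with $z=x$ is (1). □

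**Definition 2.3** For $t=(t_1,\dots,t_N)\in[0,1]^N$, define self-mappings of $C$ by
$$U_0=I,\qquad U_i=t_iT_iU_{i-1}+(1-t_i)I\quad(1\le i\le N),\qquad W(t)=U_N.$$
In (2), $W_n=W(\boldsymbol\lambda_n)$, where $\boldsymbol\lambda_n=(\lambda_{n,1},\dots,\lambda_{n,N})$. We also put
$$V=I-\xi A^*(I-K_s^{F_2})A,\qquad R(t)=W(t)K_r^{F_1}V,\qquad\Lambda=(0,1)^{N-1}\times(0,1].$$

The next lemma contains all that we use about the split problem. It combines the usual estimate for $V$ (compare Byrne [8]) with the fixed point property of $W$-mappings (compare Atsushiba and Takahashi [4]).

**Lemma 2.4** *Let both resolvents be as in Lemma 2.2(ii). Suppose that $\Gamma\ne\emptyset$, $\xi>0$ and $\xi\|A\|^2<2$. Then every $R(t)$ is nonexpansive on $H_1$ and fixes each point of $\Gamma$, and $t\mapsto R(t)x$ is continuous for each $x$. If $t\in\Lambda$, then $Fix(R(t))=\Gamma$. In particular, $\Gamma$ is closed and convex.*

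*Proof* For $x,x'\in H_1$, let $h=(I-K_s^{F_2})Ax-(I-K_s^{F_2})Ax'$. By (6),
$$\begin{aligned}\|Vx-Vx'\|^2&=\|x-x'\|^2-2\xi\langle Ax-Ax',h\rangle+\xi^2\|A^*h\|^2\\&\le\|x-x'\|^2-\xi(2-\xi\|A\|^2)\|h\|^2.\end{aligned}\tag{7}$$
Thus $V$, like $K_r^{F_1}$, is nonexpansive, and both fix the points of $\Gamma$. By induction on $i$, each $U_i$ has these two properties and $U_ix$ is continuous in $t$. This proves the first assertion.

Let $t\in\Lambda$, $R(t)v=v$ and $q\in\Gamma$. Then
$$\|v-q\|\le\|K_r^{F_1}Vv-q\|\le\|Vv-q\|\le\|v-q\|,$$
so equality holds throughout. From (7) we get $K_s^{F_2}Av=Av$, and hence $Vv=v$. From (6) we then get $K_r^{F_1}v=v$. Therefore $v\in\Omega_1$, $Av\in\Omega_2$ and $U_Nv=v$.

Suppose that $U_iv=v$ for some $i\ge1$. Then $T_iU_{i-1}v=v$, since $t_i>0$. If $i\ge2$, this and (3) give
$$\|v-q\|^2\le\|U_{i-1}v-q\|^2\le\|v-q\|^2-t_{i-1}(1-t_{i-1})\|T_{i-1}U_{i-2}v-v\|^2,$$
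so $U_{i-1}v=v$. For $i=1$ this equality is trivial. In either case $T_iv=v$. Descending from $i=N$, we conclude that $v\in\Gamma$. □

## 3 Main results

**Theorem 3.1** *Let $C\subset H_1$ and $Q\subset H_2$ be nonempty, compact and convex. Let both equilibrium problems satisfy (A1), (A2), (A5) and (A7), with parameters $r,s>0$ respectively, and let $\Psi_1,\Psi_2$ be monotone and continuous (for instance, inverse strongly monotone). Let $A$, $T_i$ and $\Gamma$ be as in Section 1, with $\Gamma\neq\emptyset$.*

*Let $f:H_1\to H_1$ be a $\lambda$-contraction, and let $B$ be a bounded linear operator on $H_1$ with $\langle Bx,x\rangle\ge\mu\|x\|^2$ for all $x$, where $\mu>0$. Suppose that*
$$\gamma,\eta\ge0,\qquad\gamma\lambda<1+\eta\mu,\qquad\xi>0,\qquad\xi\|A\|^2<2.$$
*Given $u,x_0,x_1\in H_1$, generate $\{x_n\}$ by (2) with the resolvents (5), where $\alpha_n,\beta_n,\lambda_{n,i}\in[0,1]$ and $\theta_n\ge0$ satisfy:*

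- (C1) *$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*
- (C2) *$0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;*
- (C3) *$\sum_n\theta_n\|x_n-x_{n-1}\|<\infty$;*
- (C4) *every cluster point of $\{\boldsymbol\lambda_n\}$ lies in $\Lambda=(0,1)^{N-1}\times(0,1]$.*

*Then $\{x_n\}$ converges strongly to the unique point $p$ with $p=P_\Gamma(u+\gamma f(p)-\eta Bp)$.*

*Proof* Put $M=I+\eta B$, $R_n=R(\boldsymbol\lambda_n)$, $\delta_n=\theta_n\|x_n-x_{n-1}\|$ and
$$S_nx=\alpha_n(u+\gamma f(x))+\beta_nx+[(1-\beta_n)I-\alpha_nM]R_nx.$$

**Step 1** *Contraction estimates and the point $p$.* Fix $m$ with $\gamma\lambda<m<1+\eta\mu$, and let $\kappa=m-\gamma\lambda$. As in [22], the inequality
$$\|(I-\tau M)x\|^2\le\big(1-2\tau(1+\eta\mu)+\tau^2\|M\|^2\big)\|x\|^2$$
shows that
$$\|I-\tau M\|\le1-\tau m\quad\text{for all small }\tau\ge0.\tag{8}$$
Hence, for small $\tau>0$, the mapping $x\mapsto P_\Gamma\big(x+\tau(u+\gamma f(x)-Mx)\big)$ is a $(1-\kappa\tau)$-contraction and has a unique fixed point $p$. By (4), its fixed points are the same for every $\tau>0$. Taking $\tau=1$, we see that $p$ is the point in the statement. With $g=u+\gamma f(p)-Mp$, we have
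$$\langle g,q-p\rangle\le0\quad\forall q\in\Gamma,\tag{9}$$
and, since $R_np=p$,
$$S_np=p+\alpha_ng.\tag{10}$$

From now on, $n$ is so large that $\kappa\alpha_n<1$ and (8) applies to $\tau=\alpha_n/(1-\beta_n)$. Then $\|(1-\beta_n)I-\alpha_nM\|\le1-\beta_n-m\alpha_n$. Since $R_n$ is nonexpansive and $W_ny_n=R_nw_n$, we obtain
$$\|S_nx-S_nx'\|\le(1-\kappa\alpha_n)\|x-x'\|\quad\forall x,x'\in H_1,\tag{11}$$
$$\|x_{n+1}-S_nx_n\|\le\|w_n-x_n\|=\delta_n.\tag{12}$$

**Step 2** *Let $\varepsilon>0$ and $E=\{x\in H_1:\|x-p\|\le\varepsilon\}$. Then $S_n(E)\subset E$ for all large $n$.* Otherwise, along a subsequence, there are points $v_n$ and $z_n=S_nv_n$ with
$$\|v_n-p\|\le\varepsilon<\|z_n-p\|.\tag{13}$$
By (10), (11) and (13),
$$\begin{aligned}\|z_n-p\|^2&=\langle S_nv_n-S_np,z_n-p\rangle+\alpha_n\langle g,z_n-p\rangle\\&<(1-\kappa\alpha_n)\|z_n-p\|^2+\alpha_n\langle g,z_n-p\rangle.\end{aligned}$$
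This forces $\alpha_n>0$ and
$$\langle g,z_n-p\rangle>\kappa\|z_n-p\|^2>\kappa\varepsilon^2.\tag{14}$$
To contradict (9), it suffices to find a weak cluster point of $\{z_n\}$ in $\Gamma$.

Both $v_n$ and $R_nv_n$ lie in $E$, on which $f$ and $M$ are bounded. Thus $z_n=\beta_nv_n+(1-\beta_n)R_nv_n+O(\alpha_n)$, and (3) gives
$$\varepsilon^2<\|z_n-p\|^2\le\varepsilon^2-\beta_n(1-\beta_n)\|v_n-R_nv_n\|^2+O(\alpha_n).$$
By (C1) and (C2), $v_n-R_nv_n\to0$, and so $z_n-v_n\to0$.

Pass to a further subsequence with $v_n\rightharpoonup v$ and $\boldsymbol\lambda_n\to t$, where $t\in\Lambda$ by (C4). Then $z_n\rightharpoonup v$. For $v'=R(t)v$, Lemma 2.4 gives
$$\|v_n-v'\|\le\|v_n-R_nv_n\|+\|v_n-v\|+\|R_nv-v'\|=\|v_n-v\|+o(1).$$
Consequently,
$$\|v-v'\|^2=\lim\big(\|v_n-v'\|^2-\|v_n-v\|^2\big)\le0.$$
So $v\in Fix(R(t))=\Gamma$, as required.

**Step 3** *Convergence.* Let $a_n=\operatorname{dist}(x_n,E)$. For large $n$, Step 2 gives $S_nP_Ex_n\in E$. By (11) and (12),
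$$a_{n+1}\le\|x_{n+1}-S_nP_Ex_n\|\le(1-\kappa\alpha_n)a_n+\delta_n.$$
For large $k$ and $n\ge k$, it follows that
$$a_{n+1}\le a_k\exp\Big(-\kappa\sum_{j=k}^n\alpha_j\Big)+\sum_{j\ge k}\delta_j.$$
Let $n\to\infty$ and then $k\to\infty$. By (C1) and (C3), $a_n\to0$, that is, $\limsup_n\|x_n-p\|\le\varepsilon$. Since $\varepsilon>0$ was arbitrary, $x_n\to p$. □

The choices $\Psi_1=\Psi_2=0$ and $\gamma=0$ give Corollaries 3.2 and 3.3 of [3], read according to Remark 1.1. The scalar result [3, Theorem 3.4], which has no compactness assumption, follows in the same sense.

**Corollary 3.2** *Suppose that both equilibrium problems are real-valued, with $P=D=[0,\infty)$ and $e=d=1$, and that $F_j(x,\cdot)$ and $\Phi_j$ are convex and lower semicontinuous for $j=1,2$. Then Theorem 3.1 remains true when $C$ and $Q$ are only nonempty, closed and convex.*

*Proof* Compactness of $C$ and $Q$ was used only to solve (5). For either problem, let $G(x,y)$ be the left side of (1). Then $G(x,x)=0$ and $G(x,y)+G(y,x)\le0$. Also, $G(x,\cdot)$ is convex and lower semicontinuous, and $G(\cdot,y)$ is upper semicontinuous by (A5).

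For a bifunction with these four properties on a nonempty closed convex set, the Blum–Oettli theorem ([6]; see [10, Lemma 2.12]) gives, for each $z$ and $r>0$, a point $x$ of the set with $G(x,y)+\frac1r\langle y-x,x-z\rangle\ge0$ for all $y$ in the set. This is (5). □

**Remark 3.3** Formula (41) of [3] suggests a forward step in $\Psi_j$. Let $\Psi_j$ be defined and $b_j$-inverse strongly monotone on all of $H_j$, and let $J_j$ be the resolvent formed with $\Psi_j$ replaced by $0$. Theorem 3.1 also holds with
$$K_1=J_1(I-r\Psi_1),\qquad K_2=J_2(I-s\Psi_2)$$
in place of the two resolvents, provided that $r<2b_1$, $s<2b_2$ and $\xi\|A\|^2<1$.

Only Lemma 2.4 has to be checked. By (5), $Fix(K_j)=\Omega_j$. The inequality
$$\|(I-r\Psi_1)x-(I-r\Psi_1)x'\|^2\le\|x-x'\|^2-r(2b_1-r)\|\Psi_1x-\Psi_1x'\|^2$$
and its analogue for $\Psi_2$ show that $K_1$ and $K_2$ are nonexpansive. Nonexpansiveness of $K_2$ gives $\|h\|^2\le2\langle Ax-Ax',h\rangle$, so (7) holds with $1-\xi\|A\|^2$ in place of $2-\xi\|A\|^2$. Finally, if $q\in\Omega_1$ and $\|K_1v-q\|=\|v-q\|$, the displayed inequality gives $\Psi_1v=\Psi_1q$, and (6) for $J_1$ then gives $K_1v=v$. The rest of the proof is unchanged.

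## 4 Numerical examples

The following examples justify Remark 1.1 and can be checked by hand. In each of them $H_1=H_2$ is $\mathbb R$ or $\mathbb R^2$, and $C=Q$ is the closed unit ball. We take
$$A=I,\quad\xi=\tfrac12,\quad P=D=[0,\infty),\quad e=d=1,\quad\theta_n=0,\quad\alpha_n=\tfrac1{n+1},$$
and any $\{\beta_n\}$ satisfying (C2). Unless stated otherwise, $F_j$, $\Phi_j$ and $\Psi_j$ vanish and $\lambda_{n,i}=\frac12$. Both resolvents are then $P_C$, and $y_n=P_Cx_n$.

**Example 4.1** (The bound on $\gamma$) Suppose that $\gamma\lambda>c:=1+\eta\mu$, and put $\omega=(\gamma^2\lambda^2-c^2)^{1/2}$. Identify $\mathbb R^2$ with $\mathbb C$ and take
$$N=1,\quad T_1=I,\quad B=\mu I,\quad u=0,\quad f(x)=\gamma^{-1}(c+\mathrm i\omega)x.$$
Then $f$ is a $\lambda$-contraction and $\Gamma=C$. The equation for the limit is $p=P_C((1+\mathrm i\omega)p)$, whose only solution is $0$.

If $x_n\ne0$, then $y_n$ is a real multiple of $x_n$, so $\operatorname{Im}(x_{n+1}/x_n)=\omega\alpha_n\ne0$. Thus, when $x_1\ne0$, no later iterate vanishes. Whenever $|x_n|\le1$, we have $x_{n+1}=(1+\mathrm i\omega\alpha_n)x_n$, and hence $|x_{n+1}|\ge|x_n|$. Therefore $x_n\not\to0$.

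The values $\eta=1$, $\mu=3$, $\lambda=\frac12$, $\gamma=10$ give $c=4<\gamma\lambda=5<6=(1+\eta)\mu$. So the bound printed in [3] does not imply the conclusion.

**Example 4.2** (The weights and the resolvents) On $\mathbb R$, take $B=I$, $f=0$, $u=\gamma=\eta=\mu=1$ and $x_1=\frac12$. For $x_n\in C$, the method reads
$$x_{n+1}=\alpha_n+\beta_nx_n+(1-\beta_n-2\alpha_n)W_nx_n.$$
In each case below, $\Gamma=\{0\}$ and the weights have summable variation, but $x_n\not\to0$.

(a) *A weight tends to $0$.* Let $N=1$, $T_1=0$ and $\lambda_{n,1}=\alpha_n$. If $x_n\to0$, then $x_{n+1}-x_n=\alpha_n(1+o(1))$, which is impossible because $\sum_n\alpha_n=\infty$.

(b) *An inner weight equals $1$.* Let $N=2$, $T_1=T_2=-I$ and $\lambda_{n,1}=1$. Then $W_n=I$ and $x_n=\frac12$ for all $n\ge1$.

(c) *$\Psi_1$ is left out of the resolvent.* Let $N=1$ and $T_1=\Psi_1=I$, and form $K_r^{F_1}$ without $\Psi_1$. Again $x_n=\frac12$ for all $n\ge1$.

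Examples like (a) and (b), for countable families, are given in [20, Proposition 4.7].
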